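# THE CONVERGENCE RADIUS OF THE EXTENDED NEWTON METHOD FOR MULTIOBJECTIVE OPTIMIZATION: SHARP ORDER AND A BARRIER FOR DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extended Newton method near a local Pareto optimum at which the eigenvalues of all Hessians lie in $[1/a,\kappa/a]$, assuming that the Hessians satisfy an $L$-average Lipschitz condition. Wang, Hu, Yu, Li and Yang [SIAM J. Optim., 29 (2019), pp. 2388–2421] obtained a convergence ball with radius of order $\kappa^{-1}$. We enlarge the radius to order $\kappa^{-1/2}$ and show that, for every $\kappa$ and $L$, the new radius is worst-case optimal for the full-step method up to the factor $1+\sqrt{10}$. The obstruction applies to every method that never increases an objective: beyond a certain radius, a starting point need not be dominated by any critical point. We compute this radius exactly when $L$ is a power series with nonnegative coefficients, which covers the classical Lipschitz condition and the $\gamma$-condition. For problems in two variables, we prove that the worst-case radius of the full-step method is asymptotically $1/\sqrt2$ times this barrier as $\kappa\to\infty$.

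**Key words.** Multiobjective optimization; Newton method; optimal convergence radius; condition number; $L$-average Lipschitz condition

**AMS subject classifications.** Primary, 90C29, 90C30; Secondary, 65K05

## 1. Introduction

This paper is concerned with the problem

$$\min_{x\in U}F(x),\tag{1.1}$$

where $U\subseteq\mathbb R^l$ is open and $F=(F_1,\dots,F_m)^T\in C^2(U,\mathbb R^m)$. We say that $y$ *dominates* $x$ if $F(y)\le F(x)$ componentwise, with equality allowed. By a *descent method* we mean any method whose iterates dominate the starting point. Steepest descent [5] is the standard example.

Fliege, Graña Drummond and Svaiter [4] extended Newton's method to (1.1). At a point $x$ where all Hessians are positive definite, put

$$q_j(x;s):=\nabla F_j(x)^Ts+\tfrac12s^T\nabla^2F_j(x)s,$$

and let $s(x)$ and $\theta(x)$ be the minimizer and the minimum of $\max_jq_j(x;\cdot)$. We consider the method without and with line search.

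**Algorithm 1.1.** Given $x_0\in U$, set $x_{n+1}:=x_n+s(x_n)$ for $n=0,1,\dots$.

**Algorithm 1.2.** Given $x_0\in U$ and $\sigma\in(0,1)$, set $x_{n+1}:=x_n+\alpha_ns(x_n)$, where $\alpha_n>0$ satisfies

$$x_{n+1}\in U\quad\text{and}\quad F_j(x_{n+1})\le F_j(x_n)+\sigma\alpha_n\theta(x_n)\quad\text{for all }j.\tag{1.2}$$

Take $\alpha_n=1$ whenever this value satisfies (1.2). Otherwise, select $\alpha_n$ by a prescribed rule.

Our results hold for every such rule, including the Armijo, Goldstein and Wolfe rules of [10, Algorithm 3.2]. We say that an algorithm *succeeds* from $x_0$ if its iterates are well defined, lie in $U$, have positive definite Hessians, and converge to a local Pareto optimum.

Local quadratic convergence was proved in [4]. Wang, Hu, Yu, Li and Yang [10] made it quantitative using the $L$-average Lipschitz condition of X. H. Wang [11]. Let $a>0$, let $L:[0,R)\to(0,\infty)$ be nondecreasing, and suppose that $r\in(0,R)$ and $b$ satisfy

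$$a\int_0^rL(u)\,du=1,\qquad b=a\int_0^rL(u)u\,du.$$

For $\kappa\ge1$, the standing assumption is the following.

**Assumption (A).** The point $x^*$ is a local Pareto optimum, the open ball $\mathbf B(x^*,r)$ lies in $U$, and for each $j$,

$$a^{-1}I\preceq\nabla^2F_j(x^*)\preceq\kappa a^{-1}I,\qquad \|\nabla^2F_j(y)-\nabla^2F_j(x)\|\le\int_{\|x-x^*\|}^{\|x-x^*\|+\|y-x\|}L(u)\,du$$

whenever $\|x-x^*\|+\|y-x\|<r$.

In this notation, [10, Theorem 3.7] gives quadratic convergence of Algorithm 1.1 when

$$\|x_0-x^*\|<\frac b{1+\kappa}.\tag{1.3}$$

Later work treats safeguarded Newton methods [7], composite objectives [1], and regularized methods and their global complexity [6, 13]. To our knowledge, the order $\kappa^{-1}$ in (1.3) has been neither improved nor shown to be necessary.

For one objective, $\kappa$ plays no role. If $L$ is constant, the optimal radius is $2/(3aL)$ [9], and analogous results hold under majorant conditions [3, 12]. Nor does $\kappa$ appear in the semi-local criterion [10, Theorem 3.4]. One might therefore expect that it can be removed from (1.3). We show that exactly a factor of order $\sqrt\kappa$ can be gained.

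Fix $a$, $L$ and $\kappa$. Each radius below is the supremum of those $t\le r$ for which the stated property holds for all $l,m$, all problems satisfying (A), and all $x_0\in\mathbf B(x^*,t)$:

- $\mathcal R_N$: Algorithm 1.1 succeeds from $x_0$.
- $\mathcal R_S$: Algorithm 1.2 succeeds from $x_0$.
- $\mathcal R_D$: some local Pareto optimum dominates $x_0$.

We write $\mathcal R_N^{(2)}$ for the first radius when only $l=2$ is allowed. No descent method has a guaranteed convergence radius larger than the *dominance radius* $\mathcal R_D$. In particular, $\mathcal R_S\le\mathcal R_D$. Put

$$\rho_\kappa:=\frac{2b}{3+\sqrt{2\kappa-1}},\qquad D_\kappa:=\frac{2\sqrt{b((\kappa+1)r-b)}}{\kappa+1},\qquad \widehat D_\kappa:=\frac{2r\sqrt{b((\kappa-1)r+b)}}{(\kappa-1)r+2b}.$$

Our main results are as follows.

- **A larger ball** (Theorem 3.2). We have $\mathcal R_N\ge\rho_\kappa$ and $\mathcal R_S\ge\min\{1,6(1-\sigma)\}\rho_\kappa$, with quadratic convergence. The radius $\rho_\kappa$ exceeds that in (1.3) for every $\kappa>1$.

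- **Sharp order** (Corollary 4.3). We have $\mathcal R_N,\mathcal R_S\le\widehat D_\kappa\le(1+\sqrt{10})\rho_\kappa$.

- **The barrier for descent methods** (Theorems 4.1 and 4.2). We have $D_\kappa\le\mathcal R_D\le\widehat D_\kappa$, and hence $\sqrt\kappa\,\mathcal R_D\to2\sqrt{br}$ as $\kappa\to\infty$. If $L$ is a power series with nonnegative coefficients, then $\mathcal R_D=D_\kappa$ for every $\kappa\ge1$.

- **The exact constant in two variables** (Theorems 4.5 and 4.6). For every $L$, we have $\sqrt\kappa\,\mathcal R_N^{(2)}\to\sqrt{2br}$.

In unrestricted dimension we do not determine the asymptotic constant of $\mathcal R_N$. We locate it between $\sqrt2\,b$ and $\sqrt{2br}$, which differ by a factor of at most $\sqrt2$.

Section 2 collects the basic estimates, and Section 3 establishes the larger ball. Section 4 contains the extremal constructions and the matching bounds. Section 5 treats the classical Lipschitz condition and the $\gamma$-condition, and gives a globally strongly convex example in which Algorithm 1.1 cycles.

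## 2. Notation and preliminary results

Closed balls are denoted by $\mathbf B[x,t]$ and the unit simplex by $\Delta_m$. For $\lambda\in\Delta_m$, put $F_\lambda:=\sum_j\lambda_jF_j$ and $q_\lambda:=\sum_j\lambda_jq_j$.

Replacing $F$ by $aF(x^*+\cdot)$ and $L$ by $aL$ only translates the iterates and leaves $r,b,\kappa$ unchanged. **In Sections 2–4 we therefore take $a=1$ and $x^*=0$**, and write $\mathbf B:=\mathbf B(0,r)$.

### 2.1. Preliminary results about the majorizing function

For $t\in[0,R)$, define

$$g(t):=\int_0^tL(u)(t-u)\,du,\qquad G(t):=\int_0^tg(u)\,du,\qquad p(t):=t-g(t),$$

$$h(t):=b-p(t),\qquad w(t):=p'(t)=1-\int_0^tL(u)\,du.$$

Thus $h$ is the majorizing function of [10, 11] at the parameter value for which it has a double zero. The function $w$ is concave and strictly decreasing, with $w(0)=1$ and $w(r)=0$. Consequently, for $t\in[0,r]$,

$$g(r)=r-b,\qquad h(t)=\int_t^rw(u)\,du,\qquad 0\le g(t)\le t,\qquad \frac r2\le b<r.\tag{2.1}$$

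**Lemma 2.1.** *Let $t\in[0,r)$, $\eta\in(0,1]$ and $0\le w(t)\delta\le\eta h(t)$. Then $t+\delta<r$ and*

$$w(t)-w(t+\tau\delta)\le\tfrac12\tau\eta\,w(t)\quad\text{for each }\tau\in[0,1].$$

*Proof.* The function $\Phi(u):=1-w(t+u)/w(t)$ is convex and increases from $0$ to $1$ on $[0,r-t]$. Its derivative is a probability density with mean

$$\bar\delta=\int_0^{r-t}(1-\Phi(u))\,du=\frac{h(t)}{w(t)}<r-t.$$

Jensen's inequality gives $\Phi(\bar\delta)\le\int_0^{r-t}\Phi\Phi'\,du=\frac12$. Since $\delta\le\eta\bar\delta$ and $\Phi(0)=0$, convexity yields $\Phi(\tau\delta)\le\tau\eta/2$. □

### 2.2. Preliminary results about multiobjective optimization

A point $x$ is *critical* if $\nabla F_\lambda(x)=0$ for some $\lambda\in\Delta_m$. Every local Pareto optimum is critical. Where the Hessians are positive definite, $x$ is critical if and only if $s(x)=0$. Moreover, the subproblem has a *multiplier* $\lambda\in\Delta_m$, which satisfies

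$$\nabla F_\lambda(x)+\nabla^2F_\lambda(x)s(x)=0,\qquad q_j(x;s(x))=\theta(x)\ \text{ if }\lambda_j>0;\tag{2.2}$$

see [4]. For this $\lambda$ and $s=s(x)$, provided that $[x,x+s]\subset U$,

$$\nabla F_\lambda(x+s)=\int_0^1\big(\nabla^2F_\lambda(x+\tau s)-\nabla^2F_\lambda(x)\big)s\,d\tau.\tag{2.3}$$

Assume (A) for the rest of this section. Since $L$ is nondecreasing, every $\lambda\in\Delta_m$ satisfies

$$\|\nabla^2F_\lambda(y)-\nabla^2F_\lambda(x)\|\le w(t)-w(t+\delta)\quad\text{if }\|x\|\le t,\ \|y-x\|\le\delta,\ t+\delta<r.\tag{2.4}$$

In particular, $\nabla^2F_\lambda(x)\succeq w(\|x\|)I$ on $\mathbf B$. Each $F_\lambda$ is therefore strictly convex on $\mathbf B$, and every critical point in $\mathbf B$ is a local Pareto optimum.

Fix $\lambda^*\in\Delta_m$ with $\nabla F_{\lambda^*}(0)=0$, and set

$$f:=F_{\lambda^*},\qquad A:=\nabla^2f(0),\qquad Q(x):=\tfrac12x^T(A-I)x.$$

Then $0\le Q(x)\le\frac{\kappa-1}2\|x\|^2$ on $\mathbb R^l$. For $x\in\mathbf B$, (2.4) gives

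$$\|\nabla f(x)-Ax\|\le g(\|x\|),\qquad\nabla^2f(x)\succeq A-I+w(\|x\|)I.\tag{2.5}$$

In the next lemma, estimates of the type (2.6) go back to [4]. Inequality (2.7) is the source of our improvement.

**Lemma 2.2.** *Let $x\in\mathbf B$, $t:=\|x\|$ and $s:=s(x)$. For each $\lambda\in\Delta_m$,*

$$q_\lambda(x;s)\le\theta(x)\le-\tfrac12w(t)\|s\|^2,\qquad w(t)\|s\|\le\|\nabla F_\lambda(x)\|.\tag{2.6}$$

*Furthermore,*

$$Q(x+s)+x^Ts-g(t)\|s\|+w(t)\|s\|^2\le Q(x).\tag{2.7}$$

*Proof.* The function $\max_jq_j(x;\cdot)$ is $w(t)$-strongly convex and vanishes at $0$. Hence $0\ge\theta(x)+\frac12w(t)\|s\|^2$, which gives the first part of (2.6). The second part follows because

$$q_\lambda(x;s)\ge-\|\nabla F_\lambda(x)\|\|s\|+\tfrac12w(t)\|s\|^2.$$

Finally, (2.5) yields

$$q_{\lambda^*}(x;s)\ge Q(x+s)-Q(x)+x^Ts-g(t)\|s\|+\tfrac12w(t)\|s\|^2.$$

Combining this with (2.6) proves (2.7). □

We also use the classical hybrid scalarization (see [2]) in a localized form.

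**Lemma 2.3.** *Let $K\subset\mathbf B$ be a closed ball containing $x_0$, and let $\lambda\in\Delta_m$. Suppose that $\nabla F_\lambda(x)^T(x-x_0)>0$ on the boundary of $K$. Then the minimizer $\bar x$ of $F_\lambda$ on $\{x\in K:F(x)\le F(x_0)\}$ is a local Pareto optimum.*

*Proof.* The feasible set is compact and convex and contains $x_0$. Thus $\bar x$ exists, is unique, and satisfies $\nabla F_\lambda(\bar x)^T(\bar x-x_0)\le0$. It is therefore an interior point of $K$. Any $y\in K$ with $F(y)\le F(\bar x)$ is also a minimizer, so $y=\bar x$. □

## 3. Convergence analysis of the extended Newton method

### 3.1. Convergence criterion

The convergence assertion below is essentially [10, Theorem 3.4], recentered as in [10, Proposition 3.6]. We give a direct proof, which also provides a unit-step threshold that does not depend on $L$.

**Proposition 3.1.** *Assume* (A). *Let $\eta\in(0,1]$, and let $x_0\in\mathbf B$ satisfy*

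$$w(\|x_0\|)\,\|s(x_0)\|<\eta\,h(\|x_0\|).\tag{3.1}$$

*Then the sequence generated by Algorithm 1.1 stays in $\mathbf B$ and converges quadratically to a local Pareto optimum in $\mathbf B$. If $\eta\le6(1-\sigma)$, Algorithm 1.2 generates the same sequence.*

*Proof.* Write $t_n:=\|x_n\|$, $\delta_n:=\|s(x_n)\|$, $w_n:=w(t_n)$ and $c_0:=h(t_0)-w_0\delta_0>0$. We prove by induction that

$$t_n<r,\qquad w_n\delta_n\le\min\{\eta h(t_n),\,h(t_n)-c_0\}.\tag{3.2}$$

This holds for $n=0$. If it holds for $n$, then $t_{n+1}\le t_n+\delta_n<r$ by Lemma 2.1. Let $\lambda^n$ be a multiplier at $x_n$. By (2.6), (2.3) and (2.4),

$$w_{n+1}\delta_{n+1}\le\|\nabla F_{\lambda^n}(x_{n+1})\|\le\varepsilon_n:=\int_0^{\delta_n}\big(w_n-w(t_n+u)\big)\,du.\tag{3.3}$$

We have $\varepsilon_n=w_n\delta_n-h(t_n)+h(t_n+\delta_n)$, and $h$ decreases on $[0,r]$. Hence

$$0\le\varepsilon_n\le\min\{\eta h(t_n+\delta_n),\,h(t_n+\delta_n)-c_0\}.$$

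This proves (3.2) for $n+1$. It also shows that $t_n+\delta_n\le\bar t$ for some $\bar t<r$ independent of $n$.

Lemma 2.1 gives $\varepsilon_n\le w_n\delta_n/4$ and $w_{n+1}\ge w_n/2$. In addition, $\varepsilon_n\le L(\bar t)\delta_n^2/2$. Thus

$$\delta_{n+1}\le\min\{\delta_n/2,\ C\delta_n^2\},\qquad C:=\frac{L(\bar t)}{2w(\bar t)}.$$

Consequently $x_n\to\bar x\in\mathbf B$ and $\|x_{n+1}-\bar x\|\le2C\delta_n^2$. For large $n$ this implies $\delta_n\le2\|x_n-\bar x\|$, so the convergence is quadratic. Passing to a convergent subsequence of $\{\lambda^n\}$ in (3.3) shows that $\bar x$ is critical, and hence a local Pareto optimum.

Finally, Taylor's formula, (2.4), Lemma 2.1 and (2.6) give

$$F_j(x_{n+1})-F_j(x_n)\le\theta(x_n)+\frac{\eta w_n\delta_n^2}2\int_0^1\tau(1-\tau)\,d\tau\le\Big(1-\frac\eta6\Big)\theta(x_n).$$

Thus the unit step satisfies (1.2) when $\eta\le6(1-\sigma)$. □

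### 3.2. Estimation of convergence radius

**Theorem 3.2.** *Assume* (A), *and let $\eta\in(0,1]$. The conclusions of Proposition 3.1 hold whenever*

$$t:=\|x_0\|<\frac{\eta b}2\quad\text{and}\quad Q(x_0)<(\eta b-t)(\eta b-2t).\tag{3.4}$$

*In particular, they hold if $\|x_0\|<\eta\rho_\kappa$. Consequently,*

$$\mathcal R_N\ge\rho_\kappa,\qquad\mathcal R_S\ge\min\{1,6(1-\sigma)\}\rho_\kappa.$$

*Proof.* Put $z:=w(t)\|s(x_0)\|$. In (2.7), discard the nonnegative term $Q(x+s)$, apply the Cauchy–Schwarz inequality, and multiply by $w(t)\le1$. This gives

$$z\,(z-t-g(t))\le Q(x_0).$$

Suppose that (3.1) fails, that is, $z\ge\eta(b-t+g(t))$. Since $0\le g(t)\le t$, we get

$$z\ge\eta b-t>0,\qquad z-t-g(t)\ge\eta b-(1+\eta)t-(1-\eta)g(t)\ge\eta b-2t>0.$$

This contradicts (3.4), so (3.1) holds.

The larger root of $(X-1)(X-2)=\frac{\kappa-1}2$ is $b/\rho_\kappa\ge2$. If $0<t<\eta\rho_\kappa$, then $X=\eta b/t$ exceeds this root, and (3.4) follows from $Q(x_0)\le\frac{\kappa-1}2t^2$. For $t=0$, (3.4) is immediate. □

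**Remark 3.1.** Condition (3.4) holds throughout the ellipsoid $x_0^TAx_0<\eta^2b^2/4$, because there $t<\eta b/2$ and $Q(x_0)<\frac18(\eta b+2t)(\eta b-2t)$. The guaranteed region is thus thin only in directions where $F_{\lambda^*}$ has large curvature.

## 4. Optimality of the convergence radius

### 4.1. The dominance radius

Throughout this subsection, $k:=(\kappa+1)/2$. The angle estimate in the next proof is a nonlinear version of the Kantorovich inequality $x^TAx\ge\frac{2\sqrt\kappa}{\kappa+1}\|x\|\|Ax\|$; compare [8].

**Theorem 4.1.** *Assume* (A). *Every $x_0$ with $\|x_0\|<D_\kappa$ is dominated by a local Pareto optimum in $\mathbf B$.*

*Proof.* For $\rho\in(0,r]$, put

$$D(\rho):=\sqrt{\rho^2-(\rho-p(\rho)/k)^2}\le\rho.$$

Since $D(r)=D_\kappa$, we can choose $\rho<r$ with $\|x_0\|<D(\rho)$. Let $\|x\|=\rho$. From $\|A-kI\|\le k-1$ and (2.5),

$$\|\nabla f(x)-kx\|\le(k-1)\rho+g(\rho)=k\rho-p(\rho).$$

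In particular, $\nabla f(x)\ne0$. Squaring gives

$$2k\,\nabla f(x)^Tx\ge\|\nabla f(x)\|^2+k^2D(\rho)^2\ge2kD(\rho)\|\nabla f(x)\|.$$

Hence $\nabla f(x)^T(x-x_0)\ge(D(\rho)-\|x_0\|)\|\nabla f(x)\|>0$. Now apply Lemma 2.3 with $K=\mathbf B[0,\rho]$ and $\lambda=\lambda^*$. □

We say that $L$ is of *power series type* if $L(u)=\sum_{n\ge0}c_nu^n$ on $[0,R)$ with all $c_n\ge0$. For such $L$, a harmonic perturbation of a quadratic shows that Theorem 4.1 is sharp.

**Theorem 4.2.** *Suppose that either*

(a) *$\widehat D_\kappa<t<r$, or*

(b) *$L$ is of power series type and $D_\kappa<t<r$.*

*Then there are a problem satisfying* (A), *with $l=m=2$, $U=\mathbf B$ and $\nabla^2F_1=\nabla^2F_2$, and a point $x_0$ with $\|x_0\|=t$, such that:*

(i) *no critical point dominates $x_0$;*

(ii) *if $\kappa>1$, Algorithm 1.1 does not succeed from $x_0$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, with inner product $\langle x,y\rangle=\operatorname{Re}(x\bar y)$. Put

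$$c:=\sqrt{1-t^2/r^2},\qquad\omega:=-c+\mathrm i\,t/r,\qquad\nu:=t/r+\mathrm i\,c,\qquad x_0:=t\nu.$$

The vectors $\omega$ and $\nu$ are orthonormal. For $|x|<R$, define

$$f(x):=\frac k2|x|^2+\frac{k-1}2\operatorname{Re}(\bar\omega x^2)+N(x),\qquad N(x):=\begin{cases}-G(|\operatorname{Re}x|)&\text{in case (a)},\\ \operatorname{Re}(\bar\omega\,G(x))&\text{in case (b)}.\end{cases}$$

In case (b), $G$ is extended holomorphically by its power series.

*Step 1: the Hessian bounds.* If $\Psi$ is holomorphic, then $\operatorname{Re}\Psi$ has gradient $\overline{\Psi'}$ and Hessian $v\mapsto\overline{\Psi''v}$. The eigenvalues of this Hessian are $\pm|\Psi''|$. In both cases $N$ is $C^2$, with $\nabla N(0)=0$ and $\nabla^2N(0)=0$. Hence $\nabla f(0)=0$, and $\nabla^2f(0)$ has eigenvalues $k\pm(k-1)$, namely $\kappa$ and $1$.

We claim that, whenever $|x|+|y-x|\le r$,

$$\|\nabla^2N(y)-\nabla^2N(x)\|\le\int_{|x|}^{|x|+|y-x|}L(u)\,du.\tag{4.1}$$

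In case (a), the left side is the integral of $L$ between $|\operatorname{Re}x|$ and $|\operatorname{Re}y|$. This interval has length at most $|y-x|$ and lies in $[0,|x|+|y-x|]$, so (4.1) follows from the monotonicity of $L$. In case (b), the left side equals $|G''(y)-G''(x)|$, and (4.1) follows by integrating $|G'''(z)|=|L(z)|\le L(|z|)$ along $[x,y]$.

Thus $f$ satisfies the Hessian conditions in (A). In particular, it is strictly convex on $\mathbf B$, and convex and nonnegative on $\mathbf B[0,r]$.

*Step 2: a chord along which $f$ is strictly monotone.* Consider the boundary point $x=r$. By (2.1), $\nabla N(r)$ equals $-(r-b)$ in case (a) and $(r-b)\omega$ in case (b). Since $\nabla f(r)=kr+(k-1)r\omega+\nabla N(r)$,

$$\langle\nabla f(r),\omega\rangle=\begin{cases}(k-1)r-c\,((k-1)r+b)&\text{in case (a)},\\ kr-b-ckr&\text{in case (b)}.\end{cases}$$

As $t=r\sqrt{1-c^2}$, these numbers are positive exactly when $t>\widehat D_\kappa$ and $t>D_\kappa$, respectively. By convexity, $\langle\nabla f,\omega\rangle>0$ on the whole chord

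$$S:=\{x\in\mathbf B[0,r]:\langle\nu,x\rangle=t\}=\{r+u\omega:0\le u\le2rc\}.$$

By compactness, for some $\varepsilon>0$ the same inequality holds on

$$S_\varepsilon:=\{x\in\mathbf B[0,r]:|\langle\nu,x\rangle-t|\le\varepsilon\}.$$

*Step 3: proof of* (i). Take $\Lambda\ge f(x_0)/\varepsilon$ and define

$$F_1(x):=f(x)+\Lambda\langle\nu,x\rangle,\qquad F_2(x):=f(x)-\Lambda\langle\nu,x\rangle.$$

The origin is the unique minimizer of $F_1+F_2$ on $\mathbf B$, so (A) holds. If $x$ dominates $x_0$, then

$$f(x)+\Lambda|\langle\nu,x\rangle-t|\le f(x_0),$$

and hence $x\in S_\varepsilon$. On $S_\varepsilon$ we have $\langle\nabla F_\lambda,\omega\rangle=\langle\nabla f,\omega\rangle>0$ for every $\lambda\in\Delta_2$. Thus $x$ is not critical.

*Step 4: proof of* (ii). By (4.1), $\|\nabla^2N\|\le1$ on $\mathbf B[0,r]$. For $\kappa>1$ this gives

$$\langle\omega,\nabla^2f(x)\omega\rangle\ge k-(k-1)c-1=(k-1)(1-c)>0.$$

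Therefore

$$v(x):=-\frac{\langle\nabla f(x),\omega\rangle}{\langle\omega,\nabla^2f(x)\omega\rangle}\,\omega$$

is continuous on $S$. The vector $\nabla f(x)+\nabla^2f(x)v(x)$ is orthogonal to $\omega$, so it equals $\mu(x)\nu$ for a continuous function $\mu$. Increase $\Lambda$ so that $\Lambda\ge\max_S|\mu|$.

For $x\in S\cap\mathbf B$, the subdifferential of the convex function

$$s\mapsto\max_jq_j(x;s)=\langle\nabla f(x),s\rangle+\tfrac12\langle s,\nabla^2f(x)s\rangle+\Lambda|\langle\nu,s\rangle|$$

then contains $0$ at $s=v(x)$. Hence $s(x)=v(x)$. The iterates from $x_0$ therefore either leave $U$ or remain in the compact set $S$, which contains no critical point. □

**Remark 4.1.** Assertion (i) does not depend on $U$ being bounded. With a smaller $\varepsilon$ and a larger $\Lambda$, Step 3 works on a slightly larger disc. Compose $F$ with a diffeomorphism from $\mathbb R^2$ onto that open disc which is the identity on $\mathbf B$. The resulting problem has $U=\mathbb R^2$ and satisfies (A) and (i).

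**Corollary 4.3.** *For every $\kappa\ge1$,*

$$\rho_\kappa\le\mathcal R_N\le\widehat D_\kappa\le(1+\sqrt{10})\rho_\kappa,\qquad\max\{\mathcal R_S,D_\kappa\}\le\mathcal R_D\le\widehat D_\kappa.$$

*If $L$ is of power series type, then $\mathcal R_D=D_\kappa$, and $\mathcal R_N\le D_\kappa$ for $\kappa>1$.*

*Proof.* Note that $\widehat D_1=r$. By Theorems 3.2, 4.1 and 4.2, it remains only to compare $\widehat D_\kappa$ with $\rho_\kappa$. For fixed $b$, the expression defining $\widehat D_\kappa$ increases with $r$, and $r\le2b$. With $y:=\sqrt{2\kappa-1}$, we obtain

$$\frac{\widehat D_\kappa}{\rho_\kappa}\le\frac{y(3+y)}\kappa=\frac{2y^2+6y}{y^2+1}\le1+\sqrt{10}.$$

The last constant is the largest eigenvalue of $\left(\begin{smallmatrix}2&3\\3&0\end{smallmatrix}\right)$. □

The proof of Theorem 4.1 uses the unknown weight $\lambda^*$. Asymptotically, the barrier can also be reached with a weight computed at $x_0$.

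**Proposition 4.4.** *Fix $0<C<2\sqrt{br}$ and put $t:=C/\sqrt\kappa$. For all sufficiently large $\kappa$, the following holds for every problem satisfying* (A) *and every $x_0$ with $\|x_0\|\le t$. If $\lambda$ minimizes $\|\nabla^2F_\lambda(x_0)^{-1}\nabla F_\lambda(x_0)\|$ over $\Delta_m$, then the minimizer of $F_\lambda$ on $\{x\in\mathbf B[x_0,r-2t]:F(x)\le F(x_0)\}$ is a local Pareto optimum.*

*Proof.* Put $H:=\nabla^2F_\lambda(x_0)$ and $v:=H^{-1}\nabla F_\lambda(x_0)$. By (2.4),

$$\|\nabla f(x_0)-\nabla^2f(x_0)x_0\|\le t(1-w(t)).$$

Comparing $\lambda$ with $\lambda^*$ therefore gives $\|v\|\le t/w(t)$.

Write $H=w(t)I+P$, where $0\preceq P\preceq(\kappa+1)I$, and note that $y^TP(y+v)\ge-\frac14v^TPv$. For $\|y\|=\rho:=r-2t$, (2.4) yields

$$\begin{aligned}\nabla F_\lambda(x_0+y)^Ty&\ge y^TH(y+v)-\rho\int_0^\rho\big(w(t)-w(t+u)\big)\,du\\&\ge\rho\big(h(t)-h(r-t)-t\big)-\frac{(\kappa+1)t^2}{4w(t)^2}.\end{aligned}$$

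The right side tends to $br-C^2/4>0$ as $\kappa\to\infty$, so Lemma 2.3 applies. □

### 4.2. The asymptotic constant of the extended Newton method

The extended Newton method does not attain the barrier. In the next example, it turns a small displacement in a direction of large curvature into a long movement in a direction of small curvature.

**Theorem 4.5.** *Let $E>br$. For every sufficiently large $\kappa$, there are a problem satisfying* (A) *with $l=m=2$ and a point $x_0$ with $\frac{\kappa+1}2\|x_0\|^2=E$ from which neither Algorithm 1.1 nor Algorithm 1.2 succeeds.*

*Proof.* Choose $\varepsilon\in(0,r)$ with $(b+\varepsilon)(r+\varepsilon)+\varepsilon\le E$. The function

$$\chi(\xi):=w(\xi)(r-\xi)-h(\xi)=\int_\xi^r(w(\xi)-w(u))\,du$$

is positive and decreasing on $[0,r)$. Fix $M$ with $b<M<b+\min\{\varepsilon,\chi(r-\varepsilon)\}$.

Put $t:=\sqrt{2E/(\kappa+1)}$ and $\phi(\xi):=\xi^2/2-G(|\xi|)$, so that $\phi'=p$ and $\phi''=w$ on $[0,r)$. On $U:=(-r,r)\times\mathbb R$, define

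$$F_1(\xi,y):=\phi(\xi)+\frac\kappa2y^2,\qquad F_2(\xi,y):=\phi(\xi)-M\xi+\frac12y^2-ty,$$

and take $x_0:=(0,t)$. The origin is the unique minimizer of $F_1$, and (A) follows from case (a) of (4.1). Moreover,

$$F_1-F_2=M\xi+J(y),\qquad J(y):=\frac{\kappa-1}2y^2+ty,\qquad J(t)=E.$$

*Step 1: the Newton direction.* Let $x=(\xi,y)\in[0,r)\times[0,t]$. Write $s(x)=(d,y'-y)$, and let $(\lambda,1-\lambda)$ be a multiplier. By (2.2),

$$d=\frac{(1-\lambda)M-p(\xi)}{w(\xi)},\qquad y'=\frac{(1-\lambda)t}{\lambda\kappa+1-\lambda}\in[0,t].$$

We claim that

$$J(y)-J(y')\le Md.\tag{4.2}$$

If $\lambda>0$, this is the inequality $q_1\ge q_2$ at $s(x)$, which holds by (2.2). If $\lambda=0$, it holds because $y'=t$ and $d>0$.

Suppose that $d\le0$. Then $\lambda\ge\lambda_0:=1-b/M>0$, so $y'\le t/(\lambda_0\kappa)$. By (4.2),

$$J(y)\le J(y')\le\frac{t^2}\kappa\Big(\frac1{2\lambda_0^2}+\frac1{\lambda_0}\Big)<\varepsilon$$

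when $\kappa$ is large. For such $\kappa$, we conclude that $d>0$ throughout

$$W:=\{(\xi,y)\in[0,r)\times[0,t]:J(y)\ge\varepsilon\}.$$

The set $W$ is closed in $U$, contains $x_0$, and contains no critical point. It suffices to show that the iterates stay in $W$ as long as they are defined and lie in $U$.

*Step 2: the stepsize.* Let $x\in W$. If $\xi+d<r$, then, since $\phi''$ decreases on $[0,r)$,

$$F_j(x+s(x))-F_j(x)\le q_j(x;s(x))\le\theta(x).$$

Both algorithms therefore take the unit step.

If $\xi+d\ge r$, then $M\ge p(\xi)+w(\xi)(r-\xi)=b+\chi(\xi)$, which forces $\xi>r-\varepsilon$. In this case Algorithm 1.1 leaves $U$, and Algorithm 1.2 can only take a stepsize $\alpha\in(0,1)$. For such $\alpha$,

$$J(y)-J(y+\alpha(y'-y))\le2M\alpha d.\tag{4.3}$$

Indeed, this is clear if $y'\ge y$. If $y'<y$, the left side is at most $\alpha J'(y)(y-y')$ by convexity. Since $J$ is quadratic and $J'(y')\ge0$, this is at most $2\alpha(J(y)-J(y'))$, and (4.2) applies.

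*Step 3: invariance.* Write $x_n=(\xi_n,y_n)$, and suppose that $x_0,\dots,x_n\in W$ and $x_{n+1}\in U$. Then $0=\xi_0<\dots<\xi_{n+1}<r$ and $y_{n+1}\in[0,t]$. All non-unit steps start beyond $r-\varepsilon$, so together they increase $\xi$ by less than $\varepsilon$. Summing (4.2) over the unit steps and (4.3) over the others gives

$$J(y_{n+1})\ge E-M(r+\varepsilon)\ge\varepsilon.$$

Thus $x_{n+1}\in W$. □

In two variables, the threshold $br$ is exact for Algorithm 1.1.

**Theorem 4.6.** *Let $0<E<br$. There is $\kappa_0$, depending only on $E$ and $L$, with the following property. If $\kappa\ge\kappa_0$, $l=2$,* (A) *holds and $\frac\kappa2\|x_0\|^2\le E$, then Algorithm 1.1 succeeds from $x_0$ and converges quadratically. The number of objectives is arbitrary.*

*Proof.* Suppose not, and take a sequence of counterexamples with $\kappa\to\infty$. We suppress the index of this sequence. All limits below are taken along it, with the iteration number fixed.

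Write $s_n:=s(x_n)$. By Proposition 3.1 with $\eta=1$, every counterexample satisfies

$$w(\|x_n\|)\|s_n\|\ge h(\|x_n\|)\quad\text{whenever }x_0,\dots,x_n\in\mathbf B.\tag{4.4}$$

Rotate each problem so that $A=\operatorname{diag}(A_1,A_2)$ with $1\le A_1\le A_2$, and put $e:=(1,0)^T$. We have $x_0\to0$ and $Q(x_0)\le E$. Theorem 3.2 gives $\liminf Q(x_0)\ge b^2$, so $A_2\to\infty$. Hence the second coordinate tends to zero along any sequence of points on which $Q$ stays bounded.

We claim that, for each $n$, there is a subsequence along which $x_i\to\xi_ie$ and $Q(x_i)\to Q_i$ for $0\le i\le n$, where

$$\xi_0=0,\qquad Q_i+b\xi_i\le E,\qquad\xi_i\ge\xi_{i-1}+h(\xi_{i-1})\quad(i\ge1).\tag{4.5}$$

Since $Q_i\ge0$, these relations give $\xi_i\le E/b<r$, and then $\xi_n\ge n\,h(E/b)$. This is impossible for large $n$, so the claim proves the theorem.

The claim is clear for $n=0$. Assume it for $n$, and put $w_i:=w(\xi_i)>0$. Eventually $x_0,\dots,x_n\in\mathbf B$, and (2.7) shows that $s_n$ and $Q(x_{n+1})$ are bounded. Along a subsequence, therefore, $s_n\to de$ and $Q(x_{n+1})\to Q_{n+1}$. By (4.4),

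$$w_n|d|\ge h(\xi_n)>0.$$

If $d>0$, then $d\ge h(\xi_n)$, and passing to the limit in (2.7) gives

$$Q_{n+1}\le Q_n-d\,(p(\xi_n)+w_nd)\le Q_n-d\,(p(\xi_n)+h(\xi_n))=Q_n-bd.$$

Thus (4.5) holds with $\xi_{n+1}:=\xi_n+d$. For $n=0$ we can ensure $d>0$ by reflecting the first coordinate. It remains to exclude $d<0$ when $n\ge1$, so suppose that this occurs.

*Step 1: the backward step is shorter than the preceding step.* Put $d':=\xi_n-\xi_{n-1}>0$. Let $\lambda$ be a multiplier at $x_{n-1}$, and define

$$H(\tau):=\nabla^2F_\lambda(x_{n-1}+\tau s_{n-1})-\nabla^2F_\lambda(x_{n-1}),\qquad\tau\in[0,1].$$

Since $\|x_{n-1}\|+\|s_{n-1}\|\to\xi_n<r$, two applications of (2.4) give

$$\|H(\tau)\|+\|H(1)-H(\tau)\|\le\Omega:=w(\|x_{n-1}\|)-w(\|x_{n-1}\|+\|s_{n-1}\|).$$

Here $\Omega\le1$ and $\Omega\to w_{n-1}-w_n$. Put $\Gamma:=\Omega+e^TH(1)e\in[0,2]$. The last display implies $e^TH(\tau)e\le\Gamma/2$ for all $\tau$. We may assume that $\Gamma\to\bar\Gamma$.

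Apply the first part of (2.6) at $x_n$ with this $\lambda$. Using (2.3) and $\nabla^2F_\lambda(x_{n-1})\succeq w(\|x_{n-1}\|)I$, we obtain

$$0\ge\int_0^1s_n^TH(\tau)s_{n-1}\,d\tau+\frac12s_n^TH(1)s_n+\frac{w(\|x_{n-1}\|)+w(\|x_n\|)}2\|s_n\|^2.$$

Since $\|H(\tau)\|\le1$ and $dd'<0$, passing to the limit yields

$$0\ge-\tfrac12|d|\,d'\,\bar\Gamma+\tfrac12d^2(\bar\Gamma+2w_n).$$

Hence $|d|<d'$. Therefore $x_{n+1}\to\zeta e$, where $\zeta:=\xi_n+d\in(0,\xi_n)$.

*Step 2: the convergence criterion holds at $x_{n+1}$.* Put $y_\tau:=x_n+\tau s_n$. Uniformly in $\tau\in[0,1]$,

$$\|y_\tau\|\to\xi_n-\tau|d|,\qquad\|y_\tau\|+\|x_n-y_\tau\|\to\xi_n<r.$$

Let $\lambda'$ be a multiplier at $x_n$. By (2.6), (2.3), and (2.4) with base point $y_\tau$,

$$\limsup w(\|x_{n+1}\|)\|s_{n+1}\|\le\limsup\|\nabla F_{\lambda'}(x_{n+1})\|\le\int_\zeta^{\xi_n}(w(u)-w_n)\,du<h(\zeta).$$

This contradicts (4.4) at $x_{n+1}$. □

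Theorems 3.2, 4.5 and 4.6 and Corollary 4.3 together give the following.

**Corollary 4.7.** *For fixed $L$, as $\kappa\to\infty$,*

$$\sqrt\kappa\,\mathcal R_D\to2\sqrt{br},\qquad\sqrt\kappa\,\mathcal R_N^{(2)}\to\sqrt{2br},$$

*and*

$$\sqrt2\,b\le\liminf\sqrt\kappa\,\mathcal R_N\le\limsup\sqrt\kappa\,\mathcal R_N\le\sqrt{2br}.$$

*The last chain also holds for $\mathcal R_S$ if $\sigma\le5/6$.*

**Remark 4.2.** The assumption $l=2$ in Theorem 4.6 forces the limiting iterates onto a line. For $l\ge3$ they may change direction, and we do not know whether the constant is still $\sqrt{2br}$.

## 5. Applications

We now return to general $a$ and $x^*$.

### 5.1. Results under the classical Lipschitz condition

If $L$ is constant, it is of power series type, with $r=1/(aL)$ and $b=1/(2aL)$. Theorem 3.2 and Corollaries 4.3 and 4.7 take the following form.

**Theorem 5.1.** *Let $L$ be constant and $\kappa>1$. Then*

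$$\frac1{(3+\sqrt{2\kappa-1})\,aL}\le\mathcal R_N\le\mathcal R_D=\frac{\sqrt{2\kappa+1}}{(\kappa+1)\,aL}.$$

*The same bounds hold for $\mathcal R_S$ if $\sigma\le5/6$. Moreover,*

$$\mathcal R_N^{(2)}=\frac{1+o(1)}{aL\sqrt\kappa}\quad\text{as }\kappa\to\infty.$$

Table 5.1 compares these bounds with (1.3).

**Table 5.1.** *Radii in units of $1/(aL)$, to three significant digits.*

| $\kappa$ | Radius (1.3) from [10] | New radius $\rho_\kappa$ | Barrier $\mathcal R_D$ |
|---|---|---|---|
| $10$ | 0.0455 | 0.136 | 0.417 |
| $10^2$ | 0.00495 | 0.0585 | 0.140 |
| $10^4$ | 0.0000500 | 0.00692 | 0.0141 |

Assumption (A) allows the Hessians to degenerate at the boundary of the ball. For Algorithm 1.1, the order $\kappa^{-1/2}$ remains optimal even when all objectives are strongly convex on the whole space and have globally Lipschitz Hessians.

**Example 5.1.** For $\kappa>1$, define on $U=\mathbb R^2$

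$$F_1(\xi,y):=\xi^2+\cos\xi+\frac\kappa2y^2,\qquad F_2(\xi,y):=\frac32\xi^2+2\cos\xi-2\pi\xi+\frac12y^2.$$

The Hessians are $\operatorname{diag}(2-\cos\xi,\kappa)$ and $\operatorname{diag}(3-2\cos\xi,1)$. They are bounded below by $I$ and are $2$-Lipschitz. The origin is the unique minimizer of $F_1$, so (A) holds with $x^*=0$, $a=1$ and $L=2$.

Start from $x_0=(0,t)$, where $t=\pi\sqrt{8/(\kappa-1)}$.

- At $x_0$, the minimizer of $q_2$ is $(2\pi,-t)$. There $q_2=-2\pi^2-t^2/2$ and $q_1=2\pi^2-\kappa t^2/2$, and these values are equal. Hence $x_1=(2\pi,0)$.
- At $x_1$, both models are minimized by $(-4\pi,0)$. Hence $x_2=(-2\pi,0)$.
- At $x_2$, the minimizer of $q_1$ is $(4\pi,0)$, where $q_1=-8\pi^2>q_2=-24\pi^2$. Hence $x_3=x_1$.

Thus Algorithm 1.1 cycles from a point at distance $O(\kappa^{-1/2})$ from a Pareto optimum. From the same point, the classical Newton method applied to $F_1$ reaches $x^*$ in one step.

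### 5.2. Results under the $\gamma$-condition

Following [10, Definition 4.6], let $F$ be of class $C^3$ and suppose that

$$\|\nabla^3F_j(x)\|\le\frac{2\gamma}{(1-\gamma\|x-x^*\|)^3}\quad\text{for all }j\text{ and }x\in\mathbf B(x^*,r)\subseteq U.\tag{5.1}$$

Integration along segments gives the $L$-average Lipschitz condition with $L(u)=2\gamma/(1-\gamma u)^3$. This function is of power series type, and

$$r=\frac{\sqrt{1+a}-\sqrt a}{\gamma\sqrt{1+a}},\qquad b=\frac{(\sqrt{1+a}-\sqrt a)^2}\gamma.\tag{5.2}$$

**Theorem 5.2.** *Let $r$ and $b$ be given by* (5.2). *Suppose that* (5.1) *holds at a local Pareto optimum $x^*$ with $a^{-1}I\preceq\nabla^2F_j(x^*)\preceq\kappa a^{-1}I$ for all $j$.*

(i) *From every $x_0\in\mathbf B(x^*,\rho_\kappa)$, Algorithm 1.1 converges quadratically to a local Pareto optimum. The same holds for Algorithm 1.2 if $\sigma\le5/6$.*

(ii) *Every $x_0\in\mathbf B(x^*,D_\kappa)$ is dominated by a local Pareto optimum. The radius $D_\kappa$ cannot be increased over this class of problems, even for two real analytic objectives in two variables.*

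*Proof.* The positive assertions follow from Theorems 3.2 and 4.1. In the normalization $a=1$, the objectives constructed in Theorem 4.2(b) are real analytic, and their third derivatives have norm $|G'''(x)|\le L(|x|)$. After the normalization is undone, they satisfy (5.1). This proves that $D_\kappa$ is optimal. □
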